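# Secure State Estimation Under Sensor Attacks: A Random Sampling Approach with Sharp Detection Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear system with $n$ states and $p$ noisy sensors, at most $s$ of which are attacked. Under $2s$-sparse observability, the detector of Shoukry et al. and later exact methods locate all sufficiently large attacks, but their worst-case bounds are combinatorial in $p$ and $s$. We give a detector that identifies the attacked set exactly in at most $\sqrt{8n}\,2^n$ expected rounds, whatever $p$ and $s$ are. A round solves at most $2s+2$ convex programs, and randomness affects only the running time. The guarantee holds as soon as each attack exceeds the largest magnitude that noise can conceal. A second algorithm replaces the exponent $n$ by the largest geometric multiplicity $g$ of an eigenvalue, at the price of larger thresholds. Noiseless reconstruction therefore takes randomized polynomial time for $g=O(\log(np))$, which was known for $g=1$. We also prove that the first detector is nearly optimal among methods that only test subsets of sensors for consistency.

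## I. Introduction

A controller in a cyber-physical system acts on measurements that an adversary may have altered. *Secure state estimation* is the task of recovering the state, and finding the altered sensors, when at most $s$ of the $p$ sensors are attacked. Without noise, this is always possible exactly when the system remains observable after any $2s$ sensors are deleted [2], [3]. This paper concerns the cost of the task under that minimal assumption, with bounded noise.

Earlier methods with guarantees fall into two groups: (i) complete search and (ii) efficient methods for restricted systems.

The first group includes exhaustive search [4], [5], $\ell_0$ estimation [6], and the Satisfiability-Modulo-Theory (SMT) detector of Shoukry et al. [1]. The main theorem of [1] says that the SMT detector flags all attacked sensors when the attacks exceed a threshold, and then returns an estimate at the noise level. Its iteration bounds, proved without noise, are $\sum_{k\le s}\binom pk$ and $\binom{p}{p-2s+1}$. Luo, Pajic and Zavlanos [7] obtain exact identification by a graph search. Lu and Yang [8] reduce the number of candidate subsets by set covering. These searches remain combinatorial in the number of sensors.

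General methods for optimization with few violated constraints do not remove this difficulty. Their running times have either $n$ in the exponent of $p$ or $s$, or $s$ in the exponent of $n$ [11], [12]. The unrestricted maximum-consensus problem is W[1]-hard in the dimension [12].

The second group includes convex relaxations [2] and gradient methods [3], which need more than sparse observability. Mao et al. [9] prove that the general problem is NP-hard. They also give a polynomial algorithm when every eigenvalue is observable from $2s+1$ individual sensors. For scalar sensors, this forces every geometric multiplicity to be one. Lu and Yang [10] extend majority voting to systems admitting a suitable decomposition of the state.

We show that the exponential cost can be confined to the state dimension for *every* $2s$-sparse observable system. The relevant quantity is
$$
N(d)=\frac{\binom{d+2s}{d}}{\binom{d+s}{d}}=\frac{\binom{d+2s}{s}}{\binom{2s}{s}}=\prod_{j=1}^d\frac{2s+j}{s+j}<2^d .
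$$
Our contributions are as follows.

- We identify the attacked set exactly in $O(\sqrt d\,N(d))$ expected rounds, where $d=\min\{n,p-2s\}$ (Theorem IV.1). The thresholds are never larger than that of [7], and can be smaller by a factor of order $\sqrt p$. The samples can also be fixed offline, which gives a worst-case bound (Theorem IV.5).
- We obtain exact noiseless reconstruction, and a noisy guarantee with larger thresholds, in $N(g)\,\mathrm{poly}(n,p)$ operations (Theorem V.2).
- We prove that the thresholds are sharp and that subset testing needs $\Omega(N(n))$ queries (Section VI). This also shows that a constant in [1, Theorem IV.3] needs correction.

Sampling for an uncorrupted subset goes back to Prange [13] and to RANSAC [14]. Without noise, a $2^n$ bound follows from the pruning argument of Kopparty et al. [15], which we adapt in Lemma V.1. Sampling has also been used to approximate the number of violated constraints [18]. Our sampling inequality is a finite form of the tail bounds of Gärtner and Welzl [16] and Campi and Garatti [17]. To our knowledge, the new steps are the conversion of a partially consistent point into exact identification at the sharp noise threshold, and the resulting bounds in $n$ and $g$.

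Section II sets up the problem. Sections III and IV describe the detector and prove its guarantees. Section V treats eigenvalue multiplicity, Section VI gives lower bounds, and Section VII concludes.

## II. The Secure State Estimation Problem

### A. Notation

We write $[p]=\{1,\dots,p\}$ and $\overline I=[p]\setminus I$. Norms are Euclidean or induced Euclidean norms, and $X^+$ is the pseudoinverse of $X$. A subscript $I$ on a block vector or matrix selects the blocks indexed by $I$. The known bound on the number of attacked sensors, called $\bar s$ in [1], is $s\ge1$.

### B. System and Attack Model

We use the model of [1]. The state matrix is $A\in\mathbb R^{n\times n}$, and sensor $i$ has output row $C_i$. After known inputs are subtracted, a window of $\tau\le n$ measurements gives
$$
Y_i=\mathcal O_ix^*+E_i+w_i,\qquad
\mathcal O_i=\begin{bmatrix}C_i\\ \vdots\\ C_iA^{\tau-1}\end{bmatrix},\qquad \|w_i\|\le\psi_i .
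$$
The noise bounds $\psi_i\ge0$ are known. Put $\rho_I^2=\sum_{i\in I}\psi_i^2$ and $\rho=\rho_{[p]}$.

The attacked set is $\Gamma^*=\{i:E_i\ne0\}$, and $\mathcal G=\overline{\Gamma^*}$ is the attack-free set. A *scenario* is a triple $(x^*,E,w)$ that obeys the noise bounds and has $|\Gamma^*|\le s$.

Throughout, the system is **$2s$-sparse observable** over the window: $\mathcal O_J$ is injective whenever $|J|\ge p-2s$. For $\tau=n$ this is the usual definition.

### C. Problem Statement

A state is *consistent* with sensor $i$ if it lies in the closed convex set
$$K_i=\{x:\|Y_i-\mathcal O_ix\|\le\psi_i\}.$$
Let $K_I=\bigcap_{i\in I}K_i$, with $K_\emptyset=\mathbb R^n$. If $K_I\ne\emptyset$, let $x_I$ be its unique point of least norm. Note that $x^*\in K_{\mathcal G}$.

**Problem II.1** ([1]). Find $(\hat x,F)$ with $|F|\le s$ and $\hat x\in K_{\overline F}$.

Following [1], an algorithm is *$\delta$-complete* if it returns a solution with $\Gamma^*\subseteq F$ and $\|\hat x-x^*\|^2\le\delta$. The guarantees in [1] use the constants
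$$
\bar o=\max_I\|\mathcal O_I^+\|^2,\qquad
\Delta=\max_{\substack{\Gamma\subset I,\ |\Gamma|\le s\\ |I|\ge p-s}}\ \max_{z\ne0}\frac{\|\mathcal O_\Gamma z\|^2}{\|\mathcal O_Iz\|^2}.
$$
We have $\Delta<1$ because $\mathcal O_{I\setminus\Gamma}$ is injective. We also set
$$
\kappa^2=\frac1{1-\Delta},\qquad \mu^2=\kappa^2-1,\qquad \sigma=\min_{|J|=p-2s}\sigma_{\min}(\mathcal O_J).
$$
Then $\sigma^{-2}\le\bar o$. For disjoint sets $J,\Gamma$ of sizes $p-2s$ and $s$, the definition of $\Delta$ with $I=J\cup\Gamma$ gives
$$
\|\mathcal O_\Gamma z\|\le\mu\|\mathcal O_Jz\|\quad\text{for all } z. \tag{1}
$$

Theorem IV.3 of [1] asserts $\delta$-completeness, with $\delta=\bar o\rho^2$, when every attack satisfies $\|E_j\|^2>\kappa^2(2\rho^2+\epsilon)$. Here $\epsilon$ is the solver tolerance. Its proof applies the reverse triangle inequality to squared norms, and Proposition VI.2 below shows that the constant $2$ must be $4$. The corrected condition at zero tolerance, $\|E_j\|>2\kappa\rho$, is the one in [7, Proposition 2].

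### D. Detection Thresholds

We work under a weaker condition, with one threshold for each sensor. Related sensor-wise tests appear in [6].

**Definition II.2.** The threshold of sensor $j$ is
$$
\theta_j=2\psi_j+2\max\big\{\|\mathcal O_jz\| :\ j\notin J,\ |J|=p-2s,\ \|\mathcal O_iz\|\le\psi_i\ \text{for all } i\in J\big\},
$$
where the maximum is over $J$ and $z$. The attack is *identifiable* if $\|E_j\|>\theta_j$ for all $j\in\Gamma^*$.

The maximum is attained, since each $\mathcal O_J$ is injective. Without noise, $\theta_j=0$ and every attack is identifiable.

**Proposition II.3.** For every $j$, we have $\theta_j\le2\kappa\rho$.

*Proof.* Let $J,z$ attain the maximum, and choose an $s$-set $\Gamma\ni j$ disjoint from $J$. By (1), $\|\mathcal O_jz\|\le\mu\rho_J$. Cauchy–Schwarz gives $\psi_j+\mu\rho_J\le\kappa(\psi_j^2+\rho_J^2)^{1/2}\le\kappa\rho$. ∎

The gap can be large. For $n=1$ and $p$ identical sensors, $\theta_j=4\psi$, whereas $2\kappa\rho\ge2\sqrt p\,\psi$.

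**Lemma II.4.** Suppose $x$ is consistent with at least $p-2s$ attack-free sensors. Then $\|x-x^*\|\le2\rho/\sigma$, and $x\notin K_j$ whenever $\|E_j\|>\theta_j$.

*Proof.* Let $J$ consist of $p-2s$ such sensors, and put $z=(x-x^*)/2$. Both $x$ and $x^*$ lie in $K_J$, so $\|\mathcal O_iz\|\le\psi_i$ for $i\in J$. Hence $\sigma\|z\|\le\rho$.

An attacked sensor $j$ is not in $J$. If $x\in K_j$, then
$$E_j=(Y_j-\mathcal O_jx)+2\mathcal O_jz-w_j$$
has norm at most $\theta_j$. ∎

## III. Sampling-Based Detector

### A. Overall Architecture

A solution of Problem II.1 is consistent with $p-s$ sensors. Our detector first looks for a point consistent with only $p-2s$ sensors, which is much easier to find. It then uses those sensors as a reference against which to test each remaining sensor, and finally verifies the result.

The "agreeable" certificates of [1] also use $p-2s$ mutually consistent sensors, but require $3s$-sparse observability. The final verification lets us avoid that assumption.

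Set
$$
d=\min\{n,p-2s\},\qquad q=\frac d{d+2s},\qquad M=\sqrt{8\min\{d,2s\}}\;N(d)\le\sqrt{8n}\,2^n .
$$

**Algorithm 1.** Repeat the following round.

1. Form $R$ by including each sensor independently with probability $q$. If $K_R=\emptyset$, start a new round.
2. Compute the candidate $x_R$ and the set $W=\{i:x_R\in K_i\}$. If $|W|<p-2s$, start a new round.
3. Set $F=\{j\notin W:K_{W\cup\{j\}}=\emptyset\}$.
4. If $K_{\overline F}=\emptyset$, reset $F=\overline W$.
5. If $|F|\le s$, return $F$ and the Euclidean projection $\hat x$ of $\mathcal O_{\overline F}^+Y_{\overline F}$ onto $K_{\overline F}$.

After step 4, the set $K_{\overline F}$ is nonempty, because $x_R\in K_W$. Every output therefore solves Problem II.1. Steps 1–4 solve at most $2s+2$ second-order cone programs, and the projection is computed once. The algorithm does not need $\theta_j$, $\Delta$ or $\sigma$.

### B. Identifying the Attacked Sensors

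Call a round *good* if $K_R\neq\emptyset$ and $x_R$ is consistent with at least $p-2s$ attack-free sensors.

**Lemma III.1.** If the attack is identifiable, a round returns an output if and only if it is good. In that case $F=\Gamma^*$.

*Proof.* Suppose the round is good. Then $|W|\ge p-2s$, and Lemma II.4 applied to $x_R$ gives $W\subseteq\mathcal G$. If $j\in\mathcal G$, the set $K_{W\cup\{j\}}$ contains $x^*$. If $j\in\Gamma^*$, any point of $K_{W\cup\{j\}}$ would contradict Lemma II.4. Step 3 thus produces $F=\Gamma^*$. Since $x^*\in K_{\mathcal G}$, step 4 leaves $F$ unchanged, and step 5 returns it.

Conversely, suppose the round returns $(\hat x,F)$. The point $\hat x$ is consistent with at least $p-s$ sensors, of which at least $p-2s$ are attack-free. Lemma II.4 gives $\Gamma^*\subseteq F$. Since $F\subseteq\overline W$, it follows that $W\subseteq\mathcal G$. The test in step 2 was passed, so the round is good. ∎

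### C. Probability of a Good Round

The next lemma is a finite form of the bounds in [16], [17]. It must hold without a general-position assumption, because the noise may be adversarial. The Appendix gives a full proof.

**Lemma III.2.** Let $K_H\ne\emptyset$, and let $R$ contain each element of $H$ independently with probability $q\in(0,1)$. For every integer $r\ge0$,
$$
\Pr\big(|\{i\in H:x_R\notin K_i\}|\le r\big)\ge\binom{n+r}{n}q^n(1-q)^r .
$$

**Proposition III.3.** In every scenario, with probability at least $1/M$, the sample satisfies $R\subseteq\mathcal G$ and the round is good.

*Proof.* Fix $H\subseteq\mathcal G$ with $|H|=p-s$. The event $R\subseteq H$ has probability $(1-q)^s$. Conditioned on it, $R$ is a $q$-random subset of $H$.

If $d=n$, Lemma III.2 with $r=s$ shows that the round is good with conditional probability at least $\binom{d+s}{d}q^d(1-q)^s$.

If $d=p-2s$, then $|H|=d+s$, and the round is good whenever $|R|=d$. This event has conditional probability exactly $\binom{d+s}{d}q^d(1-q)^s$.

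In both cases, the required probability is at least
$$
\binom{d+s}{d}q^d(1-q)^{2s}=\frac1{N(d)}\binom{d+2s}{d}q^d(1-q)^{2s}.
$$
For $0<k<m$ and $q=k/m$, a standard form of Stirling's bound [19, Ch. 10, Lemma 7] states that
$$\binom mkq^k(1-q)^{m-k}\ge(8mq(1-q))^{-1/2}.$$
Take $m=d+2s$ and $k=d$. Then $mq(1-q)=2sd/(d+2s)\le\min\{d,2s\}$, which proves the claim. ∎

## IV. Completeness in the Presence of Noise

The preceding results combine to give our main theorem.

**Theorem IV.1.** Let the system be $2s$-sparse observable. Suppose $\|E_j\|>\theta_j$ for every attacked sensor $j$, as holds in particular when $\|E_j\|>2\rho/\sqrt{1-\Delta}$. Then every output of Algorithm 1 solves Problem II.1 and satisfies
$$
F=\Gamma^*,\qquad \|\hat x-x^*\|^2\le\|\mathcal O_{\mathcal G}^+\|^2\rho_{\mathcal G}^2\le\bar o\rho^2 .
$$
The expected number of rounds is at most $M\le\sqrt{8n}\,2^n$. More than $T$ rounds are needed with probability at most $e^{-T/M}$.

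*Proof.* By Lemma III.1, the algorithm stops at its first good round and returns $F=\Gamma^*$. The rounds are independent, so Proposition III.3 gives both bounds on their number.

The least-squares estimate satisfies $\mathcal O_{\mathcal G}^+Y_{\mathcal G}-x^*=\mathcal O_{\mathcal G}^+w_{\mathcal G}$. Projection onto the closed convex set $K_{\mathcal G}$ does not increase the distance to $x^*\in K_{\mathcal G}$. ∎

For the dimensions $n=25$, $p=60$, $s=20$ used in the experiments of [1], we have $M<4\cdot10^5$, while $\binom{p}{p-2s+1}\approx8\cdot10^{15}$. This compares proved bounds, not measured running times.

**Remark IV.2 (Solver tolerance).** Identification does not require an exact solver. Suppose that:

- feasible sets are never declared infeasible;
- the computed set $W$ contains the exact one;
- the computed $W$, and every set declared feasible, is feasible when each $\psi_i$ is replaced by $\psi_i+\epsilon$.

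Define the thresholds using $\psi_i+\epsilon$, and call a round good if its computed $W$ contains $p-2s$ attack-free sensors. The proofs of Lemma III.1 and Proposition III.3 then apply unchanged.

**Remark IV.3 (Extra redundancy).** Suppose the system is $(s+r)$-sparse observable with $r\ge s$. Replace $2s$ by $s+r$ in $d$, $q$, step 2 and Definition II.2. The same proof, using Lemma III.2 with this $r$, gives at most $\sqrt{8n}\,(1+s/r)^n$ expected rounds.

An adversary may keep some attacks below their thresholds. To handle this case, define the trimmed residual
$$f(x)=\min_{|I|=p-s}\|Y_I-\mathcal O_Ix\|,$$
which is computed by sorting the sensor residuals.

**Theorem IV.4.** The following hold in every scenario.

1. Algorithm 1 stops almost surely. Its output flags every $j$ with $\|E_j\|>\theta_j$ and satisfies $\|\hat x-x^*\|^2\le4\rho^2/\sigma^2\le4\bar o\rho^2$.
2. Suppose that, if no output has appeared after $T$ rounds, we stop and return the candidate $x_R$ with least $f$. With probability at least $1-e^{-T/M}$, this procedure returns a state with error at most $(1+2\kappa)\rho/\sigma$.

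*Proof.* The sample $R=\mathcal G$ has positive probability. It gives $|\overline W|\le s$, so that round returns an output. Every output is consistent with at least $p-2s$ attack-free sensors, and Lemma II.4 proves part 1.

For any $x$, the set attaining $f(x)$ contains $p-2s$ attack-free sensors. Hence
$$\sigma\|x-x^*\|\le f(x)+\rho .$$
By Proposition III.3 and part 1, it suffices to prove $f(x_R)\le2\kappa\rho$ in a good round.

Choose $J\subseteq W\cap\mathcal G$ of size $p-2s$, and $\Gamma\subseteq\mathcal G\setminus J$ of size $s$. Since $\|\mathcal O_J(x_R-x^*)\|\le2\rho_J$, inequality (1) and Cauchy–Schwarz give
$$
f(x_R)^2\le\rho_J^2+(\rho_\Gamma+2\mu\rho_J)^2\le(2+4\mu^2)\rho^2\le4\kappa^2\rho^2 . \qquad ∎
$$

The error in part 1 is the usual one for exhaustive estimators; compare [6]. At zero tolerance, [1, Theorem IV.5] bounds the squared error by $(2+4\kappa^2)\bar o\rho^2$ after a complete search. Part 2 is within a factor $3/2$ of that bound after $O(M)$ rounds, since $(1+2\kappa)^2\le\frac32(2+4\kappa^2)$.

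So far, the bounds on the number of rounds require the samples to be independent of the scenario. They can instead be drawn once and disclosed to the adversary.

**Theorem IV.5.** There is an absolute polynomial $P$ with the following property. Fix the system, the noise bounds and $\gamma\in(0,1)$. With probability at least $1-\gamma$, a list of
$$\big\lceil M\,(P(n,p)+\ln(1/\gamma))\big\rceil$$
independent samples contains a good round for every scenario simultaneously. With such a list, the identification and error guarantees of Theorems IV.1 and IV.4(2) hold deterministically.

*Proof.* Define the *type* of $Y\in\mathbb R^{p\tau}$ as the list of truth values of the statements
$$
K_S\ne\emptyset\ \text{ and }\ x_S\in K_j\qquad(|S|\le n,\ j\in[p]). \tag{2}
$$
Let $R\subseteq\mathcal G$. By Fact 1 in the Appendix, some $S\subseteq R$ with $|S|\le n$ has $x_S\in K_R$. Any such $S$ has $x_S=x_R$. The type and $\mathcal G$ therefore determine which samples $R\subseteq\mathcal G$ give good rounds.

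Statement (2) is equivalent to
$$
\exists x\ \forall x':\quad x\in K_S\cap K_j\ \wedge\ \big(x'\in K_S\Rightarrow\|x'\|^2\ge\|x\|^2\big).
$$
This formula has two blocks of $n$ quantified variables, at most $2n+2$ quadratic polynomials, and at most $(n+1)\tau$ free variables. We use two standard results.

- With a fixed number of quantifier blocks, a formula in $k$ variables with $m$ polynomials of degree at most $D\ge 2$ has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(mD)^{\mathrm{poly}(k)}$ [20, Ch. 14].
- A family of $m$ polynomials of degree at most $D$ in $\ell$ variables realizes at most $(O(mD))^\ell$ sign patterns [20, Ch. 7].

There are at most $(p+1)^{n+1}$ statements (2), and $Y$ has at most $pn$ coordinates. Hence there are at most $e^{P(n,p)}$ pairs (type, $\mathcal G$) for a suitable polynomial $P$. By Proposition III.3, a list of length $T$ fails for a given realizable pair with probability at most $e^{-T/M}$. A union bound finishes the proof. ∎

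## V. Reducing the Execution Time Using the Dynamics

Algorithm 1 makes no use of the structure of $\mathcal O_i$. In the spirit of [9], we now split the problem along the eigenvalues of $A$. Each subproblem has dimension at most
$$g=\max_{\lambda\in\mathbb C}\dim\ker(A-\lambda I),$$
regardless of the sizes of the Jordan blocks.

Let $H\in\mathbb C^{p\times h}$ be injective. A *random basis* of $H$ is formed by choosing $h$ rows in turn, each uniformly among the rows outside the span of those already chosen.

**Lemma V.1.** Suppose $Hu$ has at least $2s+1$ nonzero entries for every $u\ne0$. Then a random basis avoids any given set of at most $s$ rows with probability at least $1/N(h)$.

*Proof.* Suppose the rows already chosen have common kernel $Z$ of dimension $j\ge1$. The eligible rows are those that do not vanish on $Z$. Their number $m$ is at least $j$, since $H$ is injective.

Some nonzero $u\in Z$ is annihilated by $j-1$ eligible rows. Thus $m-j+1\ge2s+1$. The next choice avoids the given set with probability at least $1-s/m\ge(s+j)/(2s+j)$. Multiply over $j=h,\dots,1$. ∎

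Let $\prod_{k=1}^L(z-\lambda_k)$ be the minimal polynomial of $A$. Assume $\tau\ge L$, as holds for $\tau=n$. For $1\le k\le L$, define:

- $P_k(z)=\prod_{l>k}(z-\lambda_l)$, with coefficient vector $\pi_k\in\mathbb C^\tau$;
- $U_k$, whose columns form an orthonormal basis of $\ker(A-\lambda_kI)$;
- $D_k=(A-\lambda_kI)^+$ and $H_k=CU_k$.

Each $H_k$ satisfies the hypothesis of Lemma V.1. Otherwise, an eigenvector $U_ku$ would be annihilated by $p-2s$ rows $C_i$, and hence by the corresponding blocks $\mathcal O_i$. This is impossible, since a real injective matrix is also injective over $\mathbb C$.

**Algorithm 2.** Offline, draw $T=\lceil N(g)(p+\ln(n/\gamma))\rceil$ independent random bases of each $H_k$. Online, set $\hat\xi_0=0$ and, for $k=1,\dots,L$:

1. Form $v=(\pi_k^TY_i)_{i\in[p]}-CD_k\hat\xi_{k-1}$.
2. For each stored basis $S$, compute $u^S=(H_k)_S^{-1}v_S$. Its *score* is the norm of the $p-s$ entries of $v-H_ku^S$ with smallest modulus.
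3. Let $\hat u$ have least score, and set $\hat\xi_k=D_k\hat\xi_{k-1}+U_k\hat u$.

Output $\tilde x=\operatorname{Re}\hat\xi_L$. Let $F$ consist of the $s$ sensors with largest $\|Y_i-\mathcal O_i\tilde x\|$. If $K_{\overline F}\neq\emptyset$, also output $(\hat x,F)$ as in step 5 of Algorithm 1.

**Theorem V.2.** Let the system be $2s$-sparse observable, with $\tau\ge L$. There is a constant $c$, depending only on $A$ and $C$, such that with probability at least $1-\gamma$ over the offline draw, the following hold for all scenarios simultaneously.

1. $\|\tilde x-x^*\|\le c\rho$. In particular, without noise $\tilde x=x^*$, and $\Gamma^*$ is the set of sensors with nonzero residual.
2. If every attack satisfies $\|E_j\|>2(1+c\|\mathcal O\|)\rho$, the algorithm is $\delta$-complete with $\delta=\bar o\rho^2$.

Given the eigenvalues, the offline draw and the computation of $\tilde x$ and $F$ take $T\cdot\mathrm{poly}(n,p)$ arithmetic operations.

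*Proof.* By Lemma V.1 and a union bound, except with probability $n2^pe^{-T/N(g)}\le\gamma$, every set of at most $s$ sensors is avoided by a stored basis at every stage. Assume this holds.

Put $\xi_0=0$ and $\xi_k=P_k(A)x^*$. Then $\xi_L=x^*$ and $(A-\lambda_kI)\xi_k=\xi_{k-1}$. The matrix $D_k(A-\lambda_kI)$ is the orthogonal projection onto the complement of the range of $U_k$. Consequently,
$$\xi_k=D_k\xi_{k-1}+U_ku_k$$
for some $u_k$.

We prove $\|\hat\xi_k-\xi_k\|\le c_k\rho$ by induction, starting with $c_0=0$. Since $\pi_k^T\mathcal O_i=C_iP_k(A)$, each $i\in\mathcal G$ satisfies
$$
v_i-(H_ku_k)_i=C_iD_k(\xi_{k-1}-\hat\xi_{k-1})+\pi_k^Tw_i .
$$
Hence
$$
\|(v-H_ku_k)_{\mathcal G}\|\le\eta_k\rho,\qquad \eta_k=\|CD_k\|c_{k-1}+\|\pi_k\|.
$$

Let $o_k$ be the largest value of $\|(H_k)_I^+\|$ over the sets $I$ for which $(H_k)_I$ is injective. A stored basis $S\subseteq\mathcal G$ gives $\|u^S-u_k\|\le o_k\eta_k\rho$. Its score is therefore at most $(1+\|H_k\|o_k)\eta_k\rho$, and so is the score of $\hat u$.

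The $p-s$ entries defining the score of $\hat u$ include $p-2s$ attack-free ones, and $H_k$ restricted to these rows is injective. Thus
$$\|\hat u-u_k\|\le o_k(2+\|H_k\|o_k)\eta_k\rho .$$
The induction closes with
$$c_k=\|D_k\|c_{k-1}+o_k(2+\|H_k\|o_k)\eta_k .$$
Taking $c=c_L$ proves part 1.

For part 2, put $\beta=(1+c\|\mathcal O\|)\rho$. At $\tilde x$, every attack-free sensor has residual at most $\beta$. Every attacked sensor has residual at least $\|E_j\|-\beta>\beta$. Hence $\Gamma^*\subseteq F$ and $x^*\in K_{\overline F}$. The error bound follows as in Theorem IV.1.

Finally, each of the at most $nT$ bases is drawn and processed by linear algebra and sorting in $\mathrm{poly}(n,p)$ operations. ∎

The running time is polynomial for $g=O(\log(np))$. The algorithm does not need to know $c$. However, $c$ can be very large when eigenvalues are close together, so this result does not subsume Theorem IV.1.

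## VI. Lower Bounds

### A. Sharpness of the Thresholds

**Proposition VI.1.** For every system and sensor $j$, there are two scenarios with identical measurements such that $\|E_j\|=\theta_j$ in one and $E_j=0$ in the other. Hence, if $\theta_j>0$, a detector that never flags an attack-free sensor misses some attack of norm $\theta_j$.

*Proof.* Let $J,z$ attain the maximum in Definition II.2. Choose a unit vector $e$ with $\mathcal O_jz=\|\mathcal O_jz\|e$. Split $\overline J$ into $s$-sets $\Gamma_1\ni j$ and $\Gamma_2$. Define
$$
Y_i=\begin{cases}0,&i\in J,\\ \mathcal O_iz,&i\in\Gamma_1\setminus\{j\},\\ \mathcal O_jz+\psi_je,&i=j,\\ -\mathcal O_iz,&i\in\Gamma_2.\end{cases}
$$
These measurements arise from the state $z$ with attacks confined to $\Gamma_2$. They also arise from the state $-z$ with attacks confined to $\Gamma_1$, taking $w_j=-\psi_je$ and $E_j=\theta_je$. ∎

The uniform threshold is sharp even when false alarms are allowed.

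**Proposition VI.2.** For any $\alpha<4$, no algorithm is $\delta$-complete for all $2s$-sparse observable systems under the condition $\|E_j\|^2>\alpha\kappa^2\rho^2$, whatever $\delta$ is.

*Proof.* Take $n=\tau=s=1$, $C=(1,a,1)^T$ with $0<a\le1$, and $(\psi_1,\psi_2,\psi_3)=(0,1,0)$. Then $\rho=1$ and $\kappa^2=(1+a^2)/a^2$. The measurements $Y=(-1/a,\,0,\,1/a)$ arise in both of these scenarios:

- $x^*=-1/a$, $w_2=1$, and a single attack $E_3=2/a$;
- $x^*=1/a$, $w_2=-1$, and a single attack $E_1=-2/a$.

In both, the squared attack norm is $4\kappa^2\rho^2/(1+a^2)$, which exceeds $\alpha\kappa^2\rho^2$ for small $a$. A set with $|F|\le1$ cannot contain both sensor 1 and sensor 3. ∎

For $a=1/2$, the squared attack norm is $16$, while the threshold stated in [1, Theorem IV.3] is $10+5\epsilon$.

### B. Number of Solver Calls

A *subset query* submits a set $I$. The answer is UNSAT if $K_I=\emptyset$, and otherwise it is the set of sensors consistent with $x_I$. Algorithm 1 finds $\Gamma^*$ with at most $(2s+2)M$ such queries in expectation.

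**Theorem VI.3.** For all $n,s\ge1$, there is a noiseless $2s$-sparse observable system with the following property. Any randomized algorithm that sees the measurements only through subset queries, and always returns $F\supseteq\Gamma^*$ with $|F|\le s$, makes at least $(N(n)-1)/2$ expected queries in some scenario.

*Proof.* Let $A=I_n$, $\tau=1$, $p=n+2s$ and $C_i=(1,i,\dots,i^{n-1})$. Any $n$ rows are independent, so the system is $2s$-sparse observable. Choose $\Gamma^*$ uniformly among the $s$-sets. Let $x^*$ and the attacks on $\Gamma^*$ be independent standard Gaussians. Two facts hold almost surely.

First, any $n+1$ sensors that include an attacked one are inconsistent. Indeed, the linear dependence among their rows has no zero coefficient, so it does not annihilate their attack vector.

Second, if $|I|<n$ and $j\notin I$, then $x_I\notin K_j$. Indeed, $Y_j-C_jC_I^+Y_I$ depends on $x^*$ through the nonzero row $C_j(I_n-C_I^+C_I)$.

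Thus, unless $|I|\ge n$ and $I\cap\Gamma^*=\emptyset$, a query receives a default answer: $I$ itself when $|I|\le n$, and UNSAT otherwise.

Fix the algorithm's random choices and feed it default answers. This determines its queries and its output, if any. Each of these queries would receive a different true answer with probability at most
$$\binom{p-s}{n}\Big/\binom pn=\frac1{N(n)} .$$
The default output is correct with probability at most $1/\binom ps\le1/N(n)$. The algorithm therefore finishes correctly within $t$ queries with probability at most $(t+1)/N(n)$. Its expected number of queries is at least
$$\sum_{k\ge1}\max\Big\{0,1-\frac{k}{N(n)}\Big\}\ge\frac{N(n)-1}2 . \qquad ∎$$

For fixed $n$, we have $N(n)\to2^n$ as $s\to\infty$. The base $2$ is therefore optimal in this query model. The theorem does not cover methods that use numerical residuals or other algebraic information.

## VII. Conclusions

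Under $2s$-sparse observability alone, identifiable attacks can be located exactly in a number of rounds bounded by the state dimension. The thresholds are sharp, and the number of subset queries is optimal up to a factor $O(s\sqrt n)$. Without noise, the exponential cost depends only on the largest geometric multiplicity.

Two limitations remain. For attacks below the thresholds, we bound the time needed for an accurate estimate, but not for an exact solution of Problem II.1. Also, the offline lists in Theorems IV.5 and V.2 are random, and we have no explicit construction of comparable size.

## References

[1] Y. Shoukry, P. Nuzzo, A. Puggelli, A. L. Sangiovanni-Vincentelli, S. A. Seshia, and P. Tabuada, "Secure state estimation for cyber physical systems under sensor attacks: A satisfiability modulo theory approach," arXiv:1412.4324. Theorem numbers refer to the arXiv text.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

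[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, 2016.

[4] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, 2013.

[5] M. S. Chong, M. Wakaiki, and J. P. Hespanha, "Observability of linear systems under adversarial attacks," *American Control Conference*, 2015.

[6] M. Pajic, I. Lee, and G. J. Pappas, "Attack-resilient state estimation for noisy dynamical systems," *IEEE Trans. Control Netw. Syst.*, 2017.

[7] X. Luo, M. Pajic, and M. M. Zavlanos, "An optimal graph-search method for secure state estimation," arXiv:1903.10620.

[8] A.-Y. Lu and G.-H. Yang, "Secure switched observers for cyber-physical systems under sparse sensor attacks: A set cover approach," *IEEE Trans. Autom. Control*, 2019.

[9] Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada, "On the computational complexity of the secure state-reconstruction problem," arXiv:2101.01827.

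[10] A.-Y. Lu and G.-H. Yang, "A polynomial-time algorithm for the secure state estimation problem under sparse sensor attacks via state decomposition technique," *IEEE Trans. Autom. Control*, 2023.

[11] J. Matoušek, "On geometric optimization with few violated constraints," *Discrete Comput. Geom.*, 1995.

[12] T.-J. Chin, Z. Cai, and F. Neumann, "Robust fitting in computer vision: Easy or hard?" arXiv:1802.06464.

[13] E. Prange, "The use of information sets in decoding cyclic codes," *IRE Trans. Inf. Theory*, 1962.

[14] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Commun. ACM*, 1981.

[15] S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters, "Improved decoding of folded Reed–Solomon and multiplicity codes," *FOCS*, 2018.

[16] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, 2001.

[17] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, 2008.

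[18] B. Aronov and S. Har-Peled, "On approximating the depth and related problems," *SIAM J. Comput.*, 2008.

[19] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[20] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

## Appendix

**Fact 1.** If $K_R\ne\emptyset$, there is $S\subseteq R$ with $|S|\le n$ and $x_S=x_R$.

*Proof.* If $x_R=0$, take $S=\emptyset$. Otherwise, the open ball $\{x:\|x\|<\|x_R\|\}$ and the sets $K_i$, $i\in R$, have no common point. By Helly's theorem, a subfamily of at most $n+1$ of them has no common point. It must include the ball, since $K_R\neq\emptyset$. Its other members are indexed by a set $S$ with $|S|\le n$ and $\|x_S\|\ge\|x_R\|$. As $x_R\in K_S$, uniqueness gives $x_S=x_R$. ∎

**Proof of Lemma III.2.** Write $V(R)=\{i\in H:x_R\notin K_i\}$. Say that $i$ is *tight* at $x$ if $\|Y_i-\mathcal O_ix\|=\psi_i$. In Steps 1 and 2, assume that
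$$
\text{for every }S\subseteq H,\text{ no }i\in H\setminus S\text{ is tight at }x_S. \tag{3}
$$

*Step 1: partitioning the samples.* Let $B=B(R)$ be the set of elements of $R$ that are tight at $x_R$. Then $x_B=x_R$. Otherwise $\|x_B\|<\|x_R\|$, and a short step from $x_R$ towards $x_B$ would stay in $K_R$ and decrease the norm.

By Fact 1, some $S\subseteq B$ with $|S|\le n$ has $x_S=x_B$. Condition (3) forces $S=B$, so $|B|\le n$.

Moreover, for any $R'\subseteq H$,
$$
B(R')=B\iff B\subseteq R'\ \text{ and }\ R'\cap V(B)=\emptyset . \tag{4}
$$
The forward implication follows from $x_{R'}=x_B$. For the converse, $x_B\in K_{R'}\subseteq K_B$ gives $x_{R'}=x_B$. The elements of $B$ are tight at this point, and by (3) no others are.

*Step 2: counting.* Let $B$ range over the distinct sets $B(R)$, and write $t=|B|$ and $v=|V(B)|$. With $u=1-q$, equivalence (4) gives $\Pr(B(R)=B)=(1-u)^tu^v$. Therefore
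$$\sum_B(1-u)^tu^v=1\qquad\text{for all }u\in(0,1).$$
Divide by $(1-u)^{n+1}$ and compare the coefficients of $u^r$. Since $t\le n$, we obtain
$$
\sum_{B:\,v\le r}\binom{n-t+r-v}{r-v}=\binom{n+r}{r}.
$$
Multiplying by $q^nu^r$ gives
$$
\binom{n+r}{r}q^nu^r=\sum_{B:\,v\le r}q^tu^v\left[\binom{n-t+r-v}{r-v}q^{n-t}u^{r-v}\right].
$$
Each bracket is a binomial probability, so it is at most one. The right side is thus at most $\sum_{B:\,v\le r}q^tu^v=\Pr(|V(R)|\le r)$.

*Step 3: removing (3).* Replace each $\psi_i$ by $\psi_i+\eta_i$ with $\eta_i>0$. Denote the resulting objects by $x_S^\eta$ and $V^\eta(S)$. A point of the original $K_H$ is now strictly feasible, so $x_S^\eta$ is continuous in $\eta$.

For $i\notin S$, the point $x_S^\eta$ does not depend on $\eta_i$. With the other coordinates fixed, at most one value of $\eta_i$ makes $i$ tight at $x_S^\eta$. By Fubini's theorem, (3) holds for almost every $\eta$.

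Let $\eta\to0$ through such values. For each $R$ we have $\|x_R^\eta\|\le\|x_R\|$, and every limit point of $x_R^\eta$ lies in $K_R$. Hence $x_R^\eta\to x_R$. Violations are strict inequalities and there are finitely many sets $R$, so eventually $V(R)\subseteq V^\eta(R)$ for all $R$. Then
$$
\Pr(|V(R)|\le r)\ge\Pr(|V^\eta(R)|\le r)\ge\binom{n+r}{n}q^n(1-q)^r . \qquad ∎
$$
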